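# Backward Kolmogorov Transport with More Modes than Particles: From Sampling to Quantisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward Kolmogorov transport (BKT) moves $M$ particles towards the invariant law of a reversible diffusion, with a velocity built from $r$ eigenfunctions of the generator and their averages over the initial particles. Its existing analysis needs $r$ to be small compared with $M$. We ask what the method computes when $r$ is much larger than $M$, so that most coefficients are noise and the truncated density ratio takes large negative values. We prove that the particles converge as $r\to\infty$, even without the safeguards of the method, and that the limit is a quantiser. On the line it consists of the midpoint quantiles of the target, whatever the distinct initial positions. On the torus, with independent initial points and suitably scaled safeguards, the Wasserstein error has the optimal order $M^{-1/d}$ at every rank $r\ge CM(\log M)^d$. For a Gaussian target in any dimension, every limiting particle lies in the ball of radius $\sqrt{2\log M}$. If the source is also Gaussian, the limit is a ridge-regularised whitening of the initial point, up to an error controlled by an effective dimension. For an isotropic source in high dimension, the particles therefore have the norm of a Gaussian sample exactly when $d=o(\log M)$.

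## 1 Introduction

Suppose that a reversible diffusion with invariant law $\pi$ is known through the eigenpairs of its generator, and that a cloud of $M$ points is to be turned into an approximation of $\pi$. The method of Xu and Ishikawa (2026) expands the cloud on $r$ eigenfunctions, lets each coefficient decay at the rate of its eigenvalue, and moves every point along the negative logarithmic gradient of the resulting function. The same points determine the field and are moved by it. For fixed $r$ and $M\to\infty$, those authors show that this cancels the sampling error of the retained modes. The rank thus appears to act as a smoothing parameter, and it is natural to ask whether the method can overfit. What happens when there are many more modes than particles?

There are reasons to expect failure. The truncated ratio then approximates a sum of Dirac masses, its $L^2$ norm diverges, and each particle is surrounded by sign changes at which the velocity is singular. The Wasserstein bound of Xu and Ishikawa (2026, Corollary C.1) contains the error of an independent sample and a further term that grows with $r$. Nor can one simply set $r=\infty$, because the untruncated equation has a continuum of solutions issued from each particle. We show that truncation selects one of them, and we study the point set that results.

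The untruncated flow is the heat-flow map of Kim and Milman (2012), or the diffusion cartogram of Gastner and Newman (2004), applied to an atomic measure. It spreads each atom over a cell of mass $1/M$. For Gaussian $\pi$ these are the cells of semi-discrete flow matching, whose topology is studied by Pierret et al. (2026). The centre they attach to a cell differs from the point selected here: for $M=1$ theirs is the atom and ours is the origin. Cells of equal mass also arise in gravitational allocation (Chatterjee et al., 2010), and placing one point in each cell is a known way to suppress fluctuations (Gabrielli et al., 2008; Klatt et al., 2025). The closest quantitative work is that of Mérigot et al. (2021), who move each point to the barycentre of its optimal transport cell and obtain rates slower than $M^{-1/d}$. Point sets with error of order $M^{-1/d}$ have long been known to exist. The issue here is whether one pass of a decoupled flow, with no optimisation, produces one.

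For Gaussian $\pi$ the limit is also the latent code that a diffusion model with the exact empirical score assigns to one of its training points. Non-Gaussian codes are observed in practice and have been related to the singularity of the score at time zero (Min et al., 2026). The competition between one data point and exponentially many others has been analysed through random energy models, for the collapse time of diffusion models (Biroli et al., 2024) and for associative memories (Lucibello and Mézard, 2024). Those analyses locate thresholds. We use the same competition to determine the endpoint of the trajectory, with a non-asymptotic error.

Our answer has three parts. First, as $r\to\infty$ each particle converges to the only trajectory that leaves its atom at finite speed (Theorem 3.2), and on the line the output is the best equal-weight approximation of $\pi$ (Corollary 3.3). Second, on the torus the error is of order $M^{-1/d}$ in every $W_p$, uniformly over ranks above $M(\log M)^d$ (Theorem 4.1). No measure with $M$ atoms has a better order, and independent samples miss it for $d\le2$ (for $d=2$, see Ajtai et al., 1984). Third, in high dimension this quantisation shrinks the particles. We give a sharp bound for all initial configurations (Proposition 4.2) and the law of the shrinkage for Gaussian sources (Theorem 4.3).

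To isolate the effect of the rank, we use exact eigenpairs and continuous time, and the particles are not confined. All proofs are in the appendices.

## 2 Setting and notation

Let $\pi=e^{-V}dx$ be a probability measure, and put $Q:=\frac14|\nabla V|^2-\frac12\Delta V$. We work in one of two cases.

- **(T)** The space is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $V$ is smooth.
- **(E)** The space is $\mathbb R^d$, $V$ is a polynomial with Hessian bounded below, and $Q\to\infty$ at infinity.

Case (E) includes the Ornstein-Uhlenbeck process and the quartic multi-well potentials. In both cases $L:=-\Delta+\nabla V\cdot\nabla$ has eigenvalues $0=\lambda_0<\lambda_1\le\cdots\to\infty$ and real eigenfunctions $\varphi_k$, orthonormal in $L^2(\pi)$. The semigroup $P_t=e^{-tL}$ has the kernel $p_t(x,y)=\sum_ke^{-\lambda_kt}\varphi_k(x)\varphi_k(y)$ with respect to $\pi$.

Given distinct points $x_1,\dots,x_M$, BKT with same-sample coefficients uses the ratio
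$$
u^r_t:=\sum_{k=0}^re^{-\lambda_kt}\hat c_k\varphi_k,\qquad \hat c_k:=\frac1M\sum_{j=1}^M\varphi_k(x_j),
$$
and solves
$$
\dot X^{j,r}_t=v^r_t(X^{j,r}_t),\qquad X^{j,r}_0=x_j,\qquad v^r_t:=\mathrm{Clip}_{v_{\max}}\Big(-\frac{\nabla u^r_t}{\max\{u^r_t,\varepsilon_0\}}\Big).\tag{1}
$$
Here $\mathrm{Clip}_{v_{\max}}$ is the projection onto the ball of radius $v_{\max}$. The numbers $\varepsilon_0,v_{\max}>0$ are the *safeguards*. The method *without safeguards* uses $v^r_t=-\nabla\log u^r_t$ on $\{u^r_t>0\}$. The output is $\hat\mu^r_T:=M^{-1}\sum_j\delta_{X^{j,r}_T}$.

For $t>0$ the untruncated objects are
$$
u_t:=\frac1M\sum_{j=1}^Mp_t(\cdot,x_j),\qquad \nu_t:=u_t\pi,\qquad v_t:=-\nabla\log u_t .
$$
The Lebesgue density $q_t:=u_te^{-V}$ of $\nu_t$ satisfies $\partial_tq_t+\mathrm{div}(q_tv_t)=0$. The flow $\Phi_{s,t}$ of $v$ exists for $0<s\le t$ (Appendix A) and carries $\nu_s$ to $\nu_t$.

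**Notation.** The symbol $\gamma$ stands for the standard Gaussian law on $\mathbb R^d$ and for its density, and $g_t$ is the density of $N(0,2tI)$. Image measures are denoted by $\#$ and Wasserstein distances by $W_p$. Constants $c,C>0$ may change from line to line.

## 3 Transport at infinite rank

Near $x_j$ and for small $t$, the field $v_t(x)$ is close to $(x-x_j)/2t$. This singular field has the solutions $x_j+\sqrt{2t}\,z$ for all $z\in\mathbb R^d$, and the same labels describe the true trajectories.

**Lemma 3.1 (Trajectories issued from an atom).** *For every $j$ and $z\in\mathbb R^d$, the equation $\dot x=v_t(x)$ has exactly one solution $\Psi^j_t(z)$, $t>0$, with $(\Psi^j_t(z)-x_j)/\sqrt{2t}\to z$ as $t\to0$. Different pairs $(j,z)$ give trajectories that never meet, and*
$$
q_t(\Psi^j_t(z))\det D\Psi^j_t(z)=\frac{\gamma(z)}M,\qquad \nu_t=\frac1M\sum_{j=1}^M\Psi^j_t\#\gamma .\tag{2}
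$$
*The central trajectory $Y^j_t:=\Psi^j_t(0)$ is $C^1$ on $[0,\infty)$, with $\dot Y^j_0=-\nabla V(x_j)$.*

We write $\hat\mu^\infty_T$ for the empirical measure of $Y^1_T,\dots,Y^M_T$.

**Theorem 3.2 (Infinite-rank limit).** *Fix distinct points $x_1,\dots,x_M$ and $T<\infty$. As $r\to\infty$, $\inf u^r_0\to-\infty$. Nevertheless*
$$
\max_j\sup_{t\le T}|X^{j,r}_t-Y^j_t|\to0
$$
*in each of the following situations.*

*(i) There are no safeguards. For large $r$ the particles then stay in $\{u^r_t>0\}$ up to time $T$.*

*(ii) The safeguards are fixed, with $v_{\max}>\max_j\sup_{t\le T}|\dot Y^j_t|$ and $\varepsilon_0<\min_j\inf_{0<t\le T}u_t(Y^j_t)$.*

At the length scale $\lambda_r^{-1/2}$ each particle sees only its own contribution to $u^r$. This contribution is asymptotically radial, so the particle stays at its maximum until the truncation has become negligible. The selection depends on the use of the same sample for the coefficients and for the transport.

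**Corollary 3.3 (Exact quantiles).** *In case (E) with $d=1$, let $x_1<\dots<x_M$ and let $F_\pi$ be the distribution function of $\pi$. Then $\nu_t((-\infty,Y^j_t])=(j-\frac12)/M$ for every $t>0$. Without safeguards,*
$$
\lim_{T\to\infty}\lim_{r\to\infty}X^{j,r}_T=F_\pi^{-1}\Big(\frac{j-1/2}M\Big).
$$

These points minimise both $W_1$ and the Kolmogorov distance to $\pi$ among measures with $M$ equal atoms (Xu and Berger, 2019). Only the order of the initial points survives, even if they all start in one well. When BKT is applied coordinate by coordinate to a product target, the limit is therefore the centred Latin hypercube with the ranks of the initial sample.

## 4 Error analysis

### 4.1 The optimal rate on the torus

By Lemma 3.1, $\hat\mu^\infty_T$ has one point in each of $M$ cells of equal $\nu_T$-mass. In dimension two and above this does not imply accuracy, since cells can be long and thin. For independent initial points we obtain the following bound, which holds already at finite rank.

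**Theorem 4.1 (Optimal quantisation rate).** *In case (T), let $x_1,\dots,x_M$ be independent with law $\rho_0\pi$, where $\rho_0$ is positive and Hölder continuous. There is $K=K(d,V)$ such that, if $M\ge K$ and*
$$
v_{\max}\ge KM^{1/d}\sqrt{\log M},\qquad \lambda_r\ge Kv_{\max}^2\log M,\qquad \varepsilon_0\le\frac1{KM},\tag{3}
$$
*then for all $1\le p<\infty$ and $T\ge1$,*
$$
\big(\mathbb E\,W_p^p(\hat\mu^r_T,\pi)\big)^{1/p}\le C\big(M^{-1/d}+e^{-\lambda_1T}\big),
$$
*where $C$ depends only on $d,V,\rho_0,p$. The same bound holds for $\hat\mu^\infty_T$.*

By Weyl's law $\lambda_r\asymp r^{2/d}$. With the smallest admissible $v_{\max}$, condition (3) therefore allows every $r\ge CM(\log M)^d$. The order $M^{-1/d}$ is optimal, because $M$ balls of radius $cM^{-1/d}$ carry at most half of the mass of $\pi$. Independent samples have error of order $M^{-1/2}$ for $d=1$ and $\sqrt{\log M/M}$ for $d=2$.

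Heat smoothing is a standard tool in random matching (Ambrosio et al., 2019; Ambrosio and Glaudo, 2019). Bounds that are uniform in space require a smoothing length larger than the interparticle distance by a logarithmic factor. We avoid this loss by starting the flow exactly at the interparticle scale and bounding all moments of its derivative (Lemma C.2). Morrey's inequality then controls the individual particles.

### 4.2 Gaussian targets in high dimension

Let now $\pi=\gamma$, with the expansion taken jointly in all coordinates.

**Proposition 4.2 (A universal radius).** *For any distinct $x_1,\dots,x_M\in\mathbb R^d$ the limits $Y^j:=\lim_{T\to\infty}Y^j_T$ exist, and*
$$
\max_j|Y^j|^2\le2\log M,\qquad W_2^2\Big(\frac1M\sum_j\delta_{Y^j},\gamma\Big)\le d .
$$
*Every probability measure $\mu$ with $M$ atoms satisfies $W_2^2(\mu,\gamma)\ge d-2\log M$.*

The constant $2$ in the first bound is sharp, by Corollary 3.3. When $\log M=o(d)$, the output is an asymptotically optimal quantiser, whereas an independent sample has mean squared error $(2-o(1))d$. As a sample, however, it is poor. For $d=50$ and $M=2\cdot10^4$, every particle has squared norm below $20$, while the mean under the target is $50$.

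For the source $N(m_0,\Sigma)$, the flow with exact population coefficients is the whitening map $x\mapsto\Sigma^{-1/2}(x-m_0)$. The next result identifies the effect of same-sample coefficients.

**Theorem 4.3 (Ridge whitening).** *Let $M\ge2$ and let $x_1,\dots,x_M$ be independent with law $N(m_0,\Sigma)$, where $\Sigma$ is positive definite. Put $x:=x_1-m_0$, let $\tau>0$ be the unique solution of*
$$
\log\det(I+\tau^{-2}\Sigma)+x^\top(\Sigma+\tau^2I)^{-1}x=2\log M,\tag{4}
$$
*and set $y:=(\Sigma+\tau^2I)^{-1/2}x$ and $\kappa:=\operatorname{tr}\big[\Sigma(\Sigma+\tau^2I)^{-1}\big]$. Then, for an absolute constant $C$,*
$$
\mathbb E\big[\,|Y^1-y|\;\big|\;x_1\big]\le C\Big(\frac1{\sqrt\kappa}+\frac{|y|}\kappa\Big).
$$

The error is measured in the Euclidean norm without normalisation, and the dimension does not appear in the constant. In the rescaled coordinates of Appendix D, the particle rests on its atom until the noise level reaches $\tau$. At that level the other atoms together have the same weight as its own, and from then on it follows the population flow. Interpolation thus produces a ridge that was not put into the method, as it does in overparametrised regression (Bartlett et al., 2021). Without its second term, (4) is the entropy criterion for collapse of Biroli et al. (2024). That term appears because the particle starts at the atom itself and not at a typical noisy copy.

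**Corollary 4.4 (Threshold at $d\asymp\log M$).** *Let $\Sigma=s^2I$ and $G:=(x_1-m_0)/s$, and let $\beta\in(0,1)$ solve $\beta|G|^2-d\log(1-\beta)=2\log M$. Then*
$$
\mathbb E\,|Y^1-\sqrt\beta\,G|\le C\big(d^{-1/2}+(\log M)^{-1/2}\big).
$$
*If $d,M\to\infty$ and $d^{-1}\log M\to R\in[0,\infty]$, then $|Y^1|^2/d\to\beta_R$ in probability, where*
$$
\beta_R-\log(1-\beta_R)=2R,\qquad \beta_\infty:=1 .
$$
*For $R=0$, more precisely, $|Y^1|^2/\log M\to1$ in probability.*

## 5 Concluding remarks

An excess of modes turns same-sample BKT into a quantiser. The quantiser is exactly optimal on the line and has the optimal rate on the torus. For Gaussian targets in high dimension it shrinks the particles by an explicit factor, which tends to one only when $M$ is superexponential in $d$. Since the Wasserstein error can improve while the second moment collapses, that error alone is not a safe criterion for choosing the rank.

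Two matters are left open. Theorem 4.1 does not reach down to $r\asymp M$. Its proof also uses the eigenpairs only through the approximation (10) below, but we have not determined how much trajectory data an estimated spectrum would need to satisfy it.

## A Preliminary results

**The kernel.** In case (T) we lift functions and trajectories to $\mathbb R^d$ and put $\Lambda=\mathbb Z^d$. In case (E) we put $\Lambda=\{0\}$. Since $e^{-V/2}Le^{V/2}=-\Delta+Q$, the Feynman-Kac formula gives
$$
p_t(x,y)=\sum_{n\in\Lambda}g_t(x-y-n)\,e^{b_t(x,y+n)},\tag{5}
$$
$$
b_t(x,y):=\frac{V(x)+V(y)}2+\log\mathbb E\exp\Big(-t\int_0^1Q\big(sx+(1-s)y+\sqrt{2t}\,B_s\big)\,ds\Big),
$$
where $B$ is a standard Brownian bridge. The function $Q$ is bounded below and is either smooth and periodic or polynomial, so we may differentiate under the expectation. For $t\le1$, the logarithmic term and each of its derivatives in $(x,y)$ are $O(t)$. This holds uniformly in case (T) and locally uniformly in case (E).

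Let $\mathcal A:=\{x_j+n:j\le M,\ n\in\Lambda\}$. Write $\langle\cdot\rangle$ for the average over $a\in\mathcal A$ with weights proportional to $g_t(x-a)e^{b_t(x,a)}$. With derivatives taken in $x$,
$$
v_t(x)=\Big\langle\frac{x-a}{2t}-\nabla b_t\Big\rangle,\qquad \nabla v_t(x)=\frac I{2t}-\langle\nabla^2b_t\rangle-\operatorname{Cov}\Big(\frac{x-a}{2t}-\nabla b_t\Big).\tag{6}
$$
In case (T), with constants independent of the points and of $M$,
$$
\nabla v_t\preceq\Big(\frac1{2t}+C\Big)I\quad(t\le1),\qquad u_t\ge c,\quad|v_t|+\|\nabla v_t\|\le Ce^{-\lambda_1t}\quad(t\ge1).\tag{7}
$$
The first bound follows from (6) and is a version of the matrix Harnack inequality of Hamilton (1993). The others follow from $p_t\ge\min p_1$ and the spectral expansion.

Differentiating (5) in both variables on the diagonal gives, for $t\le1$ and locally uniformly in $x$,
$$
\sum_ke^{-\lambda_kt}|\nabla^m\varphi_k(x)|^2\le C_mt^{-d/2-m}.\tag{8}
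$$
For $k>r$ we have $e^{-\lambda_kt}\le e^{-\lambda_rt/2}e^{-\lambda_kt/2}$, and $\hat c_k^2\le M^{-1}\sum_j\varphi_k(x_j)^2$. The Cauchy-Schwarz inequality and (8) therefore give, for all $t>0$,
$$
|\nabla^m(u^r_t-u_t)|\le C_m(t\wedge1)^{-(d+m)/2}e^{-\lambda_rt/2}.\tag{9}
$$
This bound is locally uniform in $x$. In case (T) its constant depends only on $m,d,V$. We shall combine it with the identity $\nabla\log u^r-\nabla\log u=(\nabla(u^r-u)+(u^r-u)v)/u^r$.

**Existence of the flow.** Only case (E) needs an argument. The local parabolic Harnack inequality in the second variable gives $p_s(x,x_j)\le C\int p_{2s}(x,y)\,d\pi(y)=C$ for all $x$, so $u_s$ is bounded for each $s>0$.

When $\nabla^2V$ is bounded below, the reverse local logarithmic Sobolev inequality (Bakry et al., 2014, Theorem 5.5.2) implies
$$
|\nabla\log P_sf|^2\le C_s\log(\bar f/P_sf)\qquad\text{for }0<f\le\bar f,
$$
where $\bar f$ is a constant and $C_s$ is nonincreasing in $s$. Apply this with $f=u_s$. The functions $\sqrt{1+\log(\bar f/u_t)}$ are then uniformly Lipschitz for $t\in[2s,T]$. Hence $|v_t(x)|\le C(1+|x|)$ on that interval, which excludes explosion.

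*Proof of Lemma 3.1.* Choose $\delta>0$ such that the other points of $\mathcal A$ are at distance at least $4\delta$ from $x_j$. On $B(x_j,\delta)$, the ratio of their total contribution in (5) to that of $x_j$ is $O(e^{-\delta^2/t})$, together with its derivatives. On this ball we can thus write
$$
u_t(x)=M^{-1}g_t(x-x_j)e^{H_t(x)},\qquad H_t=\tfrac12\big(V+V(x_j)\big)+O(t)\ \text{ in }C^3,
$$
and $v_t(x)=(x-x_j)/2t-\nabla H_t(x)$. With $s=\sqrt{2t}$ and $x=x_j+sZ$, the equation $\dot x=v_t(x)$ becomes
$$
\frac{dZ}{ds}=-\nabla H_{s^2/2}(x_j+sZ).
$$
This equation is regular at $s=0$. It has a unique local solution with $Z(0)=z$, which is $C^1$ in $z$ and satisfies $D_zZ\to I$ as $s\to0$. Continuing it by $\Phi$ defines $\Psi^j_t(z)$. Trajectories with different labels differ for small $t$, and hence for all $t$.

By the continuity equation, $q_t(\Psi^j_t(z))\det D\Psi^j_t(z)$ does not depend on $t$. The local form of $u_t$ shows that its limit as $t\to0$ is $\gamma(z)/M$. Consequently $M^{-1}\Psi^j_t\#\gamma$ is the restriction of $\nu_t$ to the open set $\Psi^j_t(\mathbb R^d)$. These $M$ sets are disjoint and each has mass $1/M$, which proves (2).

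For $z=0$ we have $Z=-\frac s2\nabla V(x_j)+O(s^2)$. Hence $\dot Y^j_t=Z/s-\nabla H_t(Y^j_t)\to-\nabla V(x_j)$. ∎

## B Proof of the limit theorem and of its corollary

In this appendix constants may depend on the initial points. Fix $j$ and put $\epsilon:=\lambda_r^{-1/2}$. The next lemma is a weak form of the local Weyl law (Hörmander, 1968), and we include a proof that covers both of our cases.

**Lemma B.1.** *As $r\to\infty$, locally uniformly on $[0,\infty)\times\mathbb R^d$ and with all derivatives,*
$$
w^r(s,\xi):=M\epsilon^de^{-V(x_j)}\,u^r_{\epsilon^2s}(x_j+\epsilon\xi)\longrightarrow w(s,\xi):=\gamma(0)^2\int_{|\omega|\le1}e^{-s|\omega|^2}\cos(\omega\cdot\xi)\,d\omega .
$$

*Proof.* By (8) with $t=\epsilon^2$ and the Cauchy-Schwarz inequality, each derivative of $w^r$ is locally bounded, uniformly in $r$. It therefore suffices to prove pointwise convergence.

Fix $i$ and $\xi$, and consider the positive measures
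$$
m^r_\pm:=\epsilon^d\sum_k\big(\varphi_k(x_j+\epsilon\xi)\pm\varphi_k(x_i)\big)^2\,\delta_{\epsilon^2\lambda_k}.
$$
By (5), their Laplace transforms at $s>0$ converge to
$$
\big(e^{V(x_j)}+e^{V(x_i)}\big)g_s(0)\pm2\,\mathbf 1_{i=j}\,e^{V(x_j)}g_s(\xi).
$$
Since $g_s(\xi)=\gamma(0)^2\int_{\mathbb R^d}e^{-s|\omega|^2}\cos(\omega\cdot\xi)\,d\omega$, these limits are Laplace transforms of positive measures without atoms. Convergence of Laplace transforms implies convergence of distribution functions at continuity points (Feller, 1971, Section XIII.1, Theorem 2a).

For every $s\ge0$, the integrals of $e^{-s\lambda}$ against $m^r_\pm(d\lambda)$ over $[0,1)$ and over $[0,1]$ thus have the same limit. The corresponding sum over $k\le r$ lies between them. Taking a quarter of the difference of the two signs and summing over $i$ gives the claim. ∎

*Proof of Theorem 3.2.* The function $w(0,\cdot)$ is a multiple of the Fourier transform of a ball and takes negative values. Hence $\inf u^r_0\to-\infty$.

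(i) Write $X^{j,r}_t=x_j+\sqrt{2t}\,Z^r_t$ and $Y^j_t=x_j+\sqrt{2t}\,Z_t$. Fix $t_*\le\min\{1,T\}$ such that $\sqrt{2t_*}<\delta$ and $|Z_t|\le\frac12$ on $(0,t_*]$. Let $S$ be a large constant. We treat three time intervals.

On $[0,S\epsilon^2]$, the rescaled particle $\xi(s)=(X^{j,r}_{\epsilon^2s}-x_j)/\epsilon$ solves $\xi'=-\nabla\log w^r(s,\xi)$ with $\xi(0)=0$. We have $w(s,0)>0$ and $\nabla w(s,0)=0$, so zero solves the limiting equation. By Lemma B.1 and continuous dependence, for large $r$ the solution exists on $[0,S]$, stays in $\{w^r>0\}$, and tends to zero uniformly. In particular $Z^r_{S\epsilon^2}\to0$.

On $[S\epsilon^2,t_*]$, as long as $|Z^r_t|\le1$, we have $u_t\ge ct^{-d/2}$ and $|v_t|\le Ct^{-1/2}$ at the particle. For large $S$, (9) then gives $u^r_t\ge u_t/2$ and $|v^r_t-v_t|\le Ct^{-1/2}e^{-\lambda_rt/2}$ there. Since $\nabla^2H_t$ is bounded,
$$
|\dot Z^r_t-\dot Z_t|\le C|Z^r_t-Z_t|+Ct^{-1}e^{-\lambda_rt/2}.
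$$
Grönwall's inequality gives $|Z^r_t-Z_t|\le Ce^{-S/2}+o(1)$ as $r\to\infty$, with $C$ independent of $S$. For large $S$ and $r$ this is less than $\frac12$, so the estimate holds up to $t_*$. As $S$ is arbitrary, $X^{j,r}\to Y^j$ uniformly on $[0,t_*]$.

On $[t_*,T]$, (9) shows that $u^r\to u>0$ locally in $C^2$, and continuous dependence completes the argument.

(ii) The paths are $v_{\max}$-Lipschitz, so every subsequence has a further subsequence converging uniformly to some $X$ with $|X_t-x_j|\le v_{\max}t$. By (9), $X$ solves (1) for $t>0$ with $u$ in place of $u^r$. As $t\to0$ we have $u_t(X_t)\to\infty$ and
$$
|v_t(X_t)|\le\tfrac12v_{\max}+\tfrac12|\nabla V(x_j)|+o(1)<v_{\max},
$$
because $|\nabla V(x_j)|=|\dot Y^j_0|<v_{\max}$. The safeguards are thus inactive for small $t$, and $X=Y^j$ there by Lemma 3.1. By hypothesis $Y^j$ solves the safeguarded equation on $(0,T]$. Its field is locally Lipschitz for $t>0$, so $X=Y^j$ on $[0,T]$. ∎

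*Proof of Corollary 3.3.* Any two trajectories $\Psi^j_t(z)$ are ordered lexicographically in $(j,z)$ for small $t$, and hence for all $t$. By (2), the $\nu_t$-mass to the left of $Y^j_t$ is $(j-1)/M+1/(2M)$. Therefore $|F_\pi(Y^j_T)-(j-\frac12)/M|\le\|u_T-1\|_{L^2(\pi)}\to0$, and Theorem 3.2(i) gives the claim. ∎

## C Proof of the error bound on the torus

Set $h:=M^{-1/d}$, $t_1:=h^2$, $t_0:=v_{\max}^{-2}<t_1$ and $\Phi:=\Phi_{t_1,T}$. The crowding around $x_j$ is measured by
$$
S_j:=\sum_{a\in\mathcal A}e^{-|x_j-a|^2/40h^2}\ge1 .
$$
Since the source has a bounded density, $\mathbb ES_j\le C+CMh^d\le C$.

### C.1 A deterministic estimate for the particles

**Lemma C.1.** *If $K=K(d,V)$ is large enough, $M\ge K$ and (3) holds, then for every initial configuration and every $j$ the particle $X_t:=X^{j,r}_t$ satisfies*
$$
|X_{t_1}-x_j|^2\le Ch^2(1+\log S_j),\qquad |X_T-\Phi(X_{t_1})|\le Ch .
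$$

*Proof.* The constants in this proof depend only on $d$ and $V$. For $t\ge t_0$, (3) gives $\lambda_rt/2\ge\frac K4\log M+t/t_0$. Hence, by (9),
$$
|\nabla^m(u^r_t-u_t)|\le M^{-5}(t\wedge1)^{-(d+m)/2}e^{-t/t_0},\qquad t\ge t_0,\quad m=0,1 .\tag{10}
$$

*The velocity.* For $t\le1$ put $N_t:=Mt^{d/2}u_t$. Jensen's inequality gives $\langle|x-a|^2\rangle\le8t\log\langle e^{|x-a|^2/8t}\rangle$. By (6),
$$
|v_t(x)|\le C+\Big(\frac2t\log\frac{C\sum_ae^{-|x-a|^2/8t}}{N_t(x)}\Big)^{1/2}.\tag{11}
$$
The sum is at most $CM$. On the set $\{N_t\ge1/M\}$ we therefore have $|v_t|\le C\sqrt{\log M/t}$. For $t\in[t_0,1]$, (10) shows that on this set $u^r_t\ge u_t/2$ and
$$
v^r_t=\theta\,(v_t+\eta_t),\qquad \theta\in[0,1],\qquad |\eta_t|\le M^{-2}t^{-1/2}e^{-t/t_0}.
$$
Here $v_t+\eta_t=-\nabla\log u^r_t$, and the factor $\theta=\theta(t,x)$ accounts for the safeguards.

*The density along the path.* At time $t_0$ the velocity bound gives $|X_{t_0}-x_j|\le v_{\max}t_0=\sqrt{t_0}$. The atom $x_j$ alone then ensures $N_{t_0}(X_{t_0})\ge c$. We propagate this bound in the manner of Li and Yau (1986). Since $\partial_t\log u_t=-\mathrm{div}\,v_t+|v_t|^2+\nabla V\cdot v_t$, as long as $N_t(X_t)\ge1/M$ we have
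$$
\begin{aligned}
\frac d{dt}\big[\log N_t(X_t)-V(X_t)\big]&=\frac d{2t}-\mathrm{div}\,v_t+(1-\theta)\big(|v_t|^2+\nabla V\cdot v_t\big)-\theta\,\eta_t\cdot(v_t+\nabla V)\\
&\ge-C-Ct^{-1}e^{-t/t_0}.
\end{aligned}
$$
The inequality uses (7) and $|v|^2+\nabla V\cdot v\ge-|\nabla V|^2/4$. The integral of its right side over $[t_0,1]$ is at least $-C$. By continuity, for $M\ge K$,
$$
N_t(X_t)\ge c>1/M\qquad\text{for all }t\in[t_0,1].\tag{12}
$$

*Before time $t_1$.* Let $R_t:=|X_t-x_j|$. The inequality $|X_t-a|^2\ge\frac15|x_j-a|^2-\frac14R_t^2$ gives $\sum_ae^{-|X_t-a|^2/8t}\le e^{R_t^2/32t}S_j$ for $t\le t_1$. By (11) and (12), for almost every $t\in[t_0,t_1]$,
$$
\dot R_t\le\frac{R_t}{4t}+C\Big(\frac{1+\log S_j}t\Big)^{1/2}.
$$
Multiplying by $t^{-1/4}$, integrating, and using $R_{t_0}\le\sqrt{t_0}$ proves the first claim.

*After time $t_1$.* For $t\in[t_1,1]$, at the particle, $u^r_t\ge c/M\ge\varepsilon_0$ and $|v_t+\eta_t|\le Ch^{-1}\sqrt{\log M}\le v_{\max}$. Hence $\theta=1$. For $t\ge1$, (7) and (10) give $v^r_t=v_t+\eta_t$ with $|\eta_t|\le M^{-2}e^{-t}$.

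By (7), the exponential of the integral of the one-sided Lipschitz bound for $v_t$ over $[t_1,\infty)$ is at most $C/h$. Grönwall's inequality gives $|X_T-\Phi(X_{t_1})|\le CM^{-2}/h\le Ch$. ∎

### C.2 Moments of the derivative of the flow

**Lemma C.2.** *For every $q\ge1$, $\ \mathbb E\int\|D\Phi\|^q\,d\nu_{t_1}\le C_q$, uniformly in $M\ge2$ and $T\ge1$.*

*Proof.* Let $\rho_t:=P_t\rho_0=\mathbb Eu_t$, and let $\alpha\in(0,1]$ be a Hölder exponent of $\rho_0$. For $t\le1$ and $m\le2$, (5) gives
$$
|\nabla_x^mp_t(x,y)|\le Ct^{-m/2}\sum_{n\in\Lambda}g_{2t}(x-y-n).\tag{13}
$$
For $m=1,2$ we have $\nabla^m\rho_t(x)=\int\nabla_x^mp_t(x,y)(\rho_0(y)-\rho_0(x))\,d\pi(y)$, so $|\nabla^m\rho_t|\le Ct^{(\alpha-m)/2}$. As $\rho_t\ge c$, it follows that $t\|\nabla^2\log\rho_t\|\le C_0t^{\alpha/2}$. Define
$$
\zeta_t(x):=\big(t\,\lambda_{\max}(\nabla v_t(x))-C_0t^{\alpha/2}\big)_+ .
$$
By (7), $\zeta_t\le C$ for every configuration.

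Fix $x$ and $t\in[t_1,1]$, and put $n_t:=Mt^{d/2}\ge1$. By (13), the independent variables $t^{m/2}\nabla^mp_t(x,x_i)$ are bounded by $Ct^{-d/2}$ and have second moments at most $Ct^{-d/2}$. Thus $\mathbb Eu_t(x)^2\le C$, and Bernstein's inequality gives
$$
\mathbb P\Big(\max_{m\le2}t^{m/2}|\nabla^m(u_t-\rho_t)(x)|>s\Big)\le Ce^{-cn_ts^2},\qquad 0<s\le1 .
$$
If the maximum is at most $s$ and $s$ is below a small constant, then $t\|\nabla^2\log u_t-\nabla^2\log\rho_t\|\le Cs$ at $x$. Hence $\mathbb P(\zeta_t(x)>s)\le Ce^{-cn_ts^2}$ for $s\le1$. Splitting at $s=n_t^{-1/4}$ and using $\zeta_t\le C$, we obtain
$$
\mathbb E\exp\big(16q\,n_t^{1/4}\zeta_t(x)\big)\le e^{16q}+C\exp\big(Cq\,n_t^{1/4}-c\,n_t^{1/2}\big)\le C_q .\tag{14}
$$

The linearised equation and (7) give
$$
\|D\Phi(x)\|\le C\exp\int_{t_1}^1\zeta_t(\Phi_{t_1,t}(x))\,\frac{dt}t .
$$
The measure $n_t^{-1/4}dt/t$ on $[t_1,1]$ has mass at most $8/d\le8$. Let $\varpi$ be its normalisation to a probability measure. Jensen's inequality yields
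$$
\|D\Phi(x)\|^q\le C^q\int\exp\big(8q\,n_t^{1/4}\zeta_t(\Phi_{t_1,t}(x))\big)\,\varpi(dt).
$$
We now integrate in $x$ and use $\Phi_{t_1,t}\#\nu_{t_1}=u_t\pi$. As in Crippa and De Lellis (2008), this change of variables removes the trajectory from the estimate:
$$
\mathbb E\int\|D\Phi\|^q\,d\nu_{t_1}\le C^q\iint\mathbb E\big[u_t(x)\exp\big(8q\,n_t^{1/4}\zeta_t(x)\big)\big]\,d\pi(x)\,\varpi(dt).
$$
The Cauchy-Schwarz inequality and (14) bound the right side. ∎

### C.3 Proof of Theorem 4.1

Let $G_j$ be the probability measure on $\mathbb R^d$ with density $g_{t_1}(y-x_j)e^{b_{t_1}(y,x_j)-V(y)}$. This density is comparable to $h^{-d}e^{-|y-x_j|^2/4h^2}$, and $M^{-1}\sum_jG_j$ projects to $\nu_{t_1}$ on the torus. Fix $q>d$ and put $I_j:=\int\|D\Phi\|^qdG_j$ and $\xi_j:=X^{j,r}_{t_1}$.

For $y\in\mathbb R^d$ let $s:=1+(|\xi_j-x_j|+|y-x_j|)/h$. The ball $B=B(x_j,sh)$ contains $y$ and $\xi_j$, and on $B$ Lebesgue measure is at most $Ch^de^{s^2/4}G_j$. Morrey's inequality gives
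$$
|\Phi(y)-\Phi(\xi_j)|\le C_q(sh)^{1-d/q}\Big(\int_B\|D\Phi\|^qdx\Big)^{1/q}\le C_q\,h\,e^{s^2/2q}\,I_j^{1/q}.
$$
By Lemma C.1, $s^2\le C_1(1+\log S_j)+3|y-x_j|^2/h^2$, with $C_1$ independent of $q$. Choose $q>\max\{d,12p,C_1p\}$. Then
$$
|\Phi(y)-\Phi(\xi_j)|^p\le Ch^p\,S_j^{1/2}(1+I_j)^{1/2}\,e^{|y-x_j|^2/8h^2},
$$
and the last factor has a bounded integral against $G_j$.

Couple the particle $X^{j,r}_T$ with $\Phi\#G_j$. With the second bound of Lemma C.1, this gives
$$
W_p^p(\hat\mu^r_T,\nu_T)\le\frac{Ch^p}M\sum_{j=1}^M(1+S_j+I_j).
$$
Since $M^{-1}\sum_jI_j=\int\|D\Phi\|^qd\nu_{t_1}$, Lemma C.2 shows that the expectation is at most $Ch^p$. Finally, (7) gives $W_p(\nu_T,\pi)\le\int_T^\infty\sup|v_t|\,dt\le Ce^{-\lambda_1T}$. This proves the bound at finite rank.

For $\hat\mu^\infty_T$, fix admissible safeguards, let $r\to\infty$, and apply Fatou's lemma on the event where the hypothesis of Theorem 3.2(ii) holds. As $v_{\max}\to\infty$ and $\varepsilon_0\to0$, these events increase to an event of probability one. ∎

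## D The Ornstein-Uhlenbeck case

For $\pi=\gamma$ we have $\nu_t=M^{-1}\sum_iN(e^{-t}x_i,(1-e^{-2t})I)$. In the variables $\sigma:=\sqrt{e^{2t}-1}$ and $\xi:=e^tx$, the equation $\dot x=v_t(x)$ reads
$$
\frac{d\xi}{d\sigma}=\frac{\xi-m_\sigma(\xi)}\sigma,\qquad m_\sigma(\xi):=\frac{\sum_i\ell_ix_i}{\sum_i\ell_i},\qquad \ell_i:=e^{-|\xi-x_i|^2/2\sigma^2}.
$$
Along $\Psi^j_t(z)$, the variable $Z:=(\xi-x_j)/\sigma$ satisfies
$$
\frac{dZ}{d\sigma}=\frac{x_j-m_\sigma(x_j+\sigma Z)}{\sigma^2},\qquad Z(0)=z,\qquad \Psi^j_t(z)=\frac{x_j+\sigma Z}{\sqrt{1+\sigma^2}} .\tag{15}
$$
The matrix $\sigma^2\nabla m_\sigma$ is a covariance matrix, so $m_\sigma$ is monotone. For every locally absolutely continuous path $\tilde Z$ it follows that
$$
\frac d{d\sigma}|Z-\tilde Z|\le\Big|\frac{d\tilde Z}{d\sigma}-\frac{x_j-m_\sigma(x_j+\sigma\tilde Z)}{\sigma^2}\Big|\qquad\text{almost everywhere.}\tag{16}
$$

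*Proof of Proposition 4.2.* Since $m_\sigma$ is bounded, (15) shows that $Z$ converges as $\sigma\to\infty$. The point $\Psi^j_t(z)$ has the same limit, which we call $\Psi^j_\infty(z)$. By (16), $\Psi^j_t$ is $1$-Lipschitz for every $t\le\infty$.

In particular $\det D\Psi^j_t\le1$, and (2) gives $q_t(Y^j_t)\ge\gamma(0)/M$. As $q_t\to\gamma$ uniformly, $e^{-|Y^j|^2/2}\ge1/M$, which is the first bound. Letting $t\to\infty$ in (2) gives $\gamma=M^{-1}\sum_j\Psi^j_\infty\#\gamma$. The second bound then follows from $|\Psi^j_\infty(z)-Y^j|\le|z|$.

For any points $y_1,\dots,y_M$ and $G\sim\gamma$, Jensen's inequality gives
$$
\mathbb E\min_j|G-y_j|^2=d-2\,\mathbb E\max_j\big(G\cdot y_j-\tfrac12|y_j|^2\big)\ge d-2\log\sum_j\mathbb Ee^{G\cdot y_j-|y_j|^2/2}=d-2\log M .\qquad∎
$$

For independent $y_j\sim\gamma$, the value $(2-o(1))d$ quoted in Section 4.2 follows from $\mathbb E\max_jG\cdot y_j\le\sqrt{2\log M}\,(\sqrt d+\sqrt{2\log M})$.

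*Proof of Theorem 4.3.* The equation for $Z$ is unchanged by a common translation of the points, so we take $m_0=0$. All expectations are conditional on $x_1=x$. The left side of (4) decreases strictly from $\infty$ to $0$, so $\tau$ is well defined.

Put $U_\sigma:=\Sigma(\Sigma+\sigma^2I)^{-1}$. For a fixed $\xi$, Gaussian integration gives
$$
N_\sigma(\xi):=M\,\mathbb E\ell_2=M\det(I+\sigma^{-2}\Sigma)^{-1/2}\exp\big(-\tfrac12\xi^\top(\Sigma+\sigma^2I)^{-1}\xi\big).
$$
The law of $x_2$ tilted by the weight $\ell_2$ is Gaussian with mean $U_\sigma\xi$ and covariance $\sigma^2U_\sigma$. We denote its expectation by $\tilde{\mathbb E}$. Equation (4) states that $N_\tau(x)=1$.

*The comparison path.* Define
$$
(\tilde\xi_\sigma,\tilde m_\sigma):=\begin{cases}(x,\ x),&\sigma\le\tau,\\ \big((\Sigma+\sigma^2I)^{1/2}y,\ U_\sigma\tilde\xi_\sigma\big),&\sigma>\tau.\end{cases}
$$
The path $\tilde\xi$ is continuous and satisfies $d\tilde\xi/d\sigma=(\tilde\xi-\tilde m)/\sigma$ for $\sigma\ne\tau$. Hence $\tilde Z:=(\tilde\xi-x)/\sigma$ goes from $0$ to $y$ and has derivative $(x-\tilde m)/\sigma^2$. By (16),
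$$
|Y^1-y|\le\int_0^\infty|m_\sigma(\tilde\xi_\sigma)-\tilde m_\sigma|\,\frac{d\sigma}{\sigma^2}.\tag{17}
$$
From now on the weights $\ell_i$ are evaluated at $\tilde\xi_\sigma$, which does not depend on $x_2,\dots,x_M$.

*The range $\sigma<\tau$.* Here $\ell_1=1$, so $|m_\sigma(x)-x|\le\sum_{i\ge2}\ell_i|x_i-x|$. The expectation is at most $\sigma N_\sigma(x)\sqrt{\kappa_\sigma}$, where
$$
\kappa_\sigma:=\sigma^{-2}\,\tilde{\mathbb E}|x_2-x|^2=\sigma\,\partial_\sigma\log N_\sigma(x),\qquad \kappa_\sigma\ge\operatorname{tr}U_\sigma\ge\kappa .
$$
This range therefore contributes at most $\kappa^{-1/2}\int_0^\tau\partial_\sigma N_\sigma(x)\,d\sigma=\kappa^{-1/2}$ to the expectation of (17).

*The range $\sigma>\tau$.* Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $\Sigma$. By (4),
$$
N:=N_\sigma(\tilde\xi_\sigma)=\prod_{l=1}^d\Big(\frac{1+s_l/\tau^2}{1+s_l/\sigma^2}\Big)^{1/2}\ge1 .
$$
Put
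$$
\omega^2:=\frac{s_1+\tau^2}{s_1+\sigma^2}=\max_l\frac{s_l+\tau^2}{s_l+\sigma^2}\le1,\qquad \Delta_i:=\frac{x_i-\tilde m_\sigma}{\sigma\omega}.
$$
Under the tilted law, $\Delta_2$ is a centred Gaussian vector with covariance $U_\sigma/\omega^2\preceq U_\tau\preceq I$. Thus $\tilde{\mathbb E}|\Delta_2|^2\le\kappa$ and $\tilde{\mathbb E}e^{|\Delta_2|^2/4}\le e^{\kappa/2}$.

For $s>0$ we have
$$
0\le\sqrt{s+\tau^2}-\frac s{\sqrt{s+\sigma^2}}\le\sigma\sqrt{\frac{s+\tau^2}{s+\sigma^2}},\qquad 0\le\sqrt{s+\sigma^2}-\sqrt{s+\tau^2}\le\sigma .
$$
The first upper bound is a rearrangement of $\sqrt{s+\tau^2}\,(\sqrt{s+\sigma^2}-\sigma)\le s$. Applied in an eigenbasis of $\Sigma$, these inequalities give $|\Delta_1|\le|y|$ and $\ell_1\ge e^{-|y|^2/2}$.

Let $S:=\sum_i\ell_i$ and $\Delta:=S^{-1}\sum_i\ell_i\Delta_i$, so that $m_\sigma(\tilde\xi_\sigma)-\tilde m_\sigma=\sigma\omega\Delta$. The sum $\sum_{i\ge2}\ell_i$ has mean between $N/2$ and $N$. Its variance is at most its mean, because $\ell_i\le1$. Chebyshev's inequality gives $\mathbb P(S<N/4)\le8/N$.

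The vectors $\ell_i\Delta_i$, $i\ge2$, are independent and centred, so $\mathbb E|\sum_{i\ge2}\ell_i\Delta_i|^2\le N\kappa$. Hence
$$
\mathbb E\big[|\Delta|\,;\,S\ge N/4\big]\le\frac4N\big(|y|+\sqrt{N\kappa}\big).
$$
To treat the complementary event we use $S\ge\ell_1$. By convexity,
$$
e^{|\Delta|^2/4}\le\frac1S\sum_i\ell_ie^{|\Delta_i|^2/4}\le e^{|y|^2/4}+e^{|y|^2/2}\sum_{i\ge2}\ell_ie^{|\Delta_i|^2/4}.
$$
The right side has expectation at most $2Ne^{(\kappa+|y|^2)/2}$, so Jensen's inequality gives $\mathbb E|\Delta|^2\le4\log(2N)+2(\kappa+|y|^2)$. Applying the Cauchy-Schwarz inequality on $\{S<N/4\}$ and adding the two contributions, we obtain
$$
\mathbb E|\Delta|\le CN^{-1/4}\big(1+\sqrt\kappa+|y|\big).
$$

It remains to bound $J:=\int_\tau^\infty\omega N^{-1/4}\,d\sigma/\sigma$. On $[\tau,2\tau]$ we have $\sigma\,\frac{d}{d\sigma}\log N=\operatorname{tr}U_\sigma\ge\kappa/4$. Thus $N\ge(\sigma/\tau)^{\kappa/4}$, and this interval contributes at most $\min\{\log2,16/\kappa\}$.

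For $\sigma\ge2\tau$ we have $N\ge2^{\kappa/4}$. Keeping only the first factor of the product also gives $N\ge\omega\sigma/\tau$. Hence $\omega N^{-1/4}\le2^{-\kappa/32}(\tau/\sigma)^{1/8}$, which contributes at most $8\cdot2^{-\kappa/32}$.

Therefore $J\le C/(1+\kappa)$, and the range $\sigma>\tau$ contributes at most
$$
C\,\frac{1+\sqrt\kappa+|y|}{1+\kappa}\le C\Big(\frac1{\sqrt\kappa}+\frac{|y|}\kappa\Big)
$$
to the expectation of (17). ∎

*Proof of Corollary 4.4.* With $\beta=s^2/(s^2+\tau^2)$, equation (4) becomes the equation defining $\beta$, and $y=\sqrt\beta\,G$ and $\kappa=\beta d$. The bound of Theorem 4.3 equals $C(\sqrt d+|G|)/(d\sqrt\beta)$.

If $\beta\le\frac12$, then $2\log M\le\beta(|G|^2+2d)$. In all cases, therefore,
$$
\frac1\beta\le2+\frac{|G|^2+2d}{2\log M}.
$$
The Cauchy-Schwarz inequality and $\mathbb E|G|^2=d$ give the first claim.

As $d\to\infty$, $|G|^2/d\to1$ in probability. The defining equation then gives $\beta\to\beta_R$, and for $R=0$ it gives $\beta d/\log M\to1$. Since $|Y^1-\sqrt\beta\,G|\to0$ in probability, both limits follow. ∎
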